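# Principal Components for Top-$m$ Approximation: Exceedance Counts, Spectral Slack, and the Mallat–Zeitouni Conjecture at Almost All Sparsity Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) is optimal when a fixed set of $m$ coefficients is kept. Mallat and Zeitouni conjectured in 2000 that, for Gaussian data, it remains optimal among orthonormal bases when each sample keeps its own $m$ largest coefficients. The exact inequality is known for $m=1$, and for general $m$ it is known up to multiplicative factors. This study proves the exact inequality in dimension $n$ whenever the eigenvalues within $C\log^3 n$ positions of the $m$-th differ by at most a factor of two. The basis and the rest of the spectrum are arbitrary. Consequently, for every covariance matrix with condition number $\kappa$, the conjecture holds for all but $O(\log^3 n\cdot\log 2\kappa)$ values of $m$. The main tool is a comparison inequality for the number of large coordinates of a dependent Gaussian vector, proved by counting dimensions of polynomial spaces. The exceptional values of $m$ are not settled.

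## 1 INTRODUCTION

Sparse coding represents each sample by a few coefficients whose positions depend on the sample. Keeping the $m$ largest coefficients in an orthonormal basis is the simplest such rule. It underlies nonlinear approximation in signal processing (Mallat, 2009), and the same selection idea defines $k$-sparse autoencoders (Makhzani and Frey, 2014).

For Gaussian data, the natural basis is the PCA, or Karhunen–Loève, basis. Mallat and Zeitouni (2011) conjectured that no other orthonormal basis has a smaller expected reconstruction error, and proved this for $m=1$. Litvak and Tikhomirov (2018) proved it for all $m$ up to a universal constant.

An exact comparison must weigh two effects of a rotation. It makes the variances more equal, which harms sparse approximation. It also makes the coefficients dependent, which can help. Both effects are of second order near the PCA basis, so any fixed loss in an estimate is fatal. When the spectrum has many scales, the comparison must remain accurate even for coordinates that are selected with exponentially small probability.

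This study bounds the gain from dependence by the loss from equalization, simultaneously at all scales.

**Contributions.** The results are the following.

- A comparison inequality is proved for exceedance counts of an arbitrary Gaussian vector. Its error is of second order in the dependence and can be weighted by rare-event probabilities of an independent model (Theorem 4.2).
- The conjecture is proved, with its equality case, whenever the number of principal components above the selection threshold has variance at least $C\log^3 n$ (Theorem 5.1).
- For every covariance with polynomial condition number, this leaves at most $O(\log^4 n)$ exceptional values of $m$. For power-law spectra, it covers every $m$ from $C\log^3 n$ to $n-C\log^3 n$ (Corollaries 5.2 and 5.3).

### 1.1 Preliminaries

The letters $g,g_1,g_2,\dots$ denote independent standard normal variables. We write $S(x)=\mathbb P(g^2>x)$, so that $S(x)\le e^{-x/2}$. The $\chi^2_3$ distribution has density $f(x)=\sqrt{x/2\pi}\,e^{-x/2}$ and tail $S_3=S+2f$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

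## 2 BACKGROUND

### 2.1 Nonlinear Approximation

For a random vector $Y\in\mathbb R^n$ and $1\le m<n$, let $T_m(Y)$ be the expected sum of the $m$ largest values among $Y_1^2,\dots,Y_n^2$. The reconstruction error is
$$\mathcal E_m(Y)=\mathbb E\|Y\|^2-T_m(Y).$$
With the *exceedance count* $N_t(Y)=\#\{i:Y_i^2>t\}$, we have
$$T_m(Y)=\int_0^\infty \mathbb E\min\{N_t(Y),m\}\,dt.\tag{1}$$

### 2.2 The Conjecture and the Decoupling Obstacle

Let $X$ be a centered Gaussian vector with independent coordinates, and let $Y=UX$ with $U$ orthogonal. The conjecture states that $\mathcal E_m(X)\le\mathcal E_m(Y)$, or equivalently $T_m(Y)\le T_m(X)$.

Let $Z$ be Gaussian with independent coordinates and the same variances as $Y$. Majorization gives $T_m(Z)\le T_m(X)$, and for $m=1$ the inequality of Šidák (1967) gives $T_1(Y)\le T_1(Z)$. An example of van Handel, reported by Mallat and Zeitouni (2011), shows that such a decoupling comparison fails for other order statistics already when $n=3$. We therefore use the size of the gap $T_m(X)-T_m(Z)$, and not only its sign.

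## 3 SETTING

**Data and Basis.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the variances of $X$, and let $\Sigma=U\operatorname{diag}(\lambda)U^\top$ be the covariance of $Y$. Unless stated otherwise, $\lambda_n>0$. We write $Y=Bx$, where $B=\Sigma^{1/2}$ is symmetric and $x$ is standard normal. Put
$$d_i=\Sigma_{ii},\qquad b_i=B_{ii},\qquad v_i=d_i-b_i^2=\sum_{k\ne i}B_{ik}^2,\qquad z_i=\sum_{k\ne i}B_{ik}x_k .$$
Thus $Y_i=b_ix_i+z_i$, where $z_i$ has variance $v_i$ and is independent of $x_i$.

**Independent Models.** Let $Z=(\sqrt{d_i}\,g_i)_i$ and $Z^\circ=(b_ig_i)_i$. For $J\subseteq[n]$, define
$$P_J(t)=\mathbb P\big(\#\{k\notin J:Z_k^2>t\}<m\big),\qquad p_J(t)=\mathbb P\big(\#\{k\notin J:(Z^\circ_k)^2>t\}<m\big).$$
We abbreviate $P=P_\emptyset$, $P_i=P_{\{i\}}$ and $P_{ik}=P_{\{i,k\}}$.

**Selection Threshold.** Let $\theta>0$ be the unique solution of $\sum_jS(\theta/\lambda_j)=m$, and set
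$$V_m=\operatorname{Var}N_\theta(X)=\sum_j S(\theta/\lambda_j)\big(1-S(\theta/\lambda_j)\big).$$
This quantity depends only on the spectrum and on $m$. It measures how many principal components compete for selection.

## 4 EXCEEDANCE COUNTS OF DEPENDENT GAUSSIANS

Fix $t>0$ and define
$$\ell_i(z)=\mathbb P(|b_ig|\le\sqrt t)-\mathbb P(|b_ig+z|\le\sqrt t).$$
This function is even, nondecreasing in $|z|$, and zero at the origin. For $w\ge0$,
$$\mathbb E\,\ell_i(\sqrt w\,g)=S\big(t/(b_i^2+w)\big)-S(t/b_i^2).\tag{2}$$

**Definition 4.1.** A *cover* for coordinate $i$ is a finite family of bounded, continuous, nonnegative functions $\varphi_a(x)$ such that $\ell_i(z_i)\le\max_a\varphi_a(x)$ for all $x$. Each $\varphi_a$ depends only on the coordinates in a set $J_a\subseteq[n]\setminus\{i\}$. The *cost* of the cover is
$$\sum_a p_{J_a\cup\{i\}}(t)\,\mathbb E\varphi_a(x).$$

**Theorem 4.2.** *For every $t>0$ and every choice of covers, with costs $\mathrm{cost}_1,\dots,\mathrm{cost}_n$,*
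$$\mathbb E\min\{N_t(Y),m\}\le\mathbb E\min\{N_t(Z^\circ),m\}+\sum_{i=1}^n\mathrm{cost}_i .$$

The *trivial cover* consists of $\ell_i(z_i)$ alone and costs
$$h_i(t)=S(t/d_i)-S(t/b_i^2).$$
This is exactly the difference between the exceedance probabilities of $Y_i$ and $Z_i^\circ$. Far below the selection threshold, fewer than $m$ exceedances is a rare event. A cover by functions of few variables then gains the small factor $p_{J_a\cup\{i\}}(t)$, and this is what handles spectra with many scales. The proof is in Supplementary Materials A.

## 5 RESULTS

### 5.1 Exact Optimality of Principal Components

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, if $V_m\ge C_0\log^3n$, then*
$$\mathcal E_m(X)\le\mathcal E_m(UX)$$
*for every orthogonal $U$. Equality holds only if $UX$ has independent coordinates.*

The proof, in Supplementary Materials B, has two cases. If the rotation substantially mixes eigenvalues at the scale $\theta$, a fixed threshold already proves the claim. Otherwise, the selection threshold of $Z$ concentrates in a narrow window around $\theta$. We then apply Theorem 4.2 with different covers above, inside and below the window, and obtain
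$$T_m(Y)-T_m(Z)\le\tfrac34\big(T_m(X)-T_m(Z)\big).$$

### 5.2 Almost All Sparsity Levels

The variance condition follows from a local condition on the spectrum.

**Corollary 5.2.** *Allow zero eigenvalues. Let $\rho\ge1$, and let $L\ge C_0\log^3n/S(\rho)$ be an integer. If $L<m\le n-L$ and*
$$\lambda_{m-L}\le\rho\,\lambda_{m+L},$$
*then $\mathcal E_m(X)\le\mathcal E_m(UX)$ for every orthogonal $U$.*

*Proof.* Adding $\varepsilon>0$ to every eigenvalue preserves the hypothesis, so by continuity we may assume $\lambda_n>0$. Write $S_j=S(\theta/\lambda_j)$.

If $\theta\ge\lambda_{m-L}$, then $S_j<1/2$ for $j>m-L$, and $\sum_{j>m-L}S_j\ge L$. Otherwise, $S_j\ge S(\rho)$ for $j\le m+L$, and $\sum_{j\le m+L}(1-S_j)\ge L$. In both cases $V_m\ge S(\rho)L$. ∎

**Corollary 5.3.**

1. *For every positive spectrum, the conjecture holds for all but at most $C\log^3n\,\big(1+\log(\lambda_1/\lambda_n)\big)$ values of $m$.*
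2. *If $c_1j^{-a}\le\lambda_j\le c_2j^{-a}$ with $a\ge0$ and $c_1>0$, it holds whenever $C'\log^3n\le m\le n-C'\log^3n$. Here $C'$ depends only on $a$ and $c_2/c_1$.*

*Proof.* For the first claim, take $\rho=2$ and the smallest admissible $L$. Telescoping gives
$$\sum_{L<m\le n-L}\log_2\frac{\lambda_{m-L}}{\lambda_{m+L}}\le2L\log_2\frac{\lambda_1}{\lambda_n}.$$
Hence at most $2L\log_2(\lambda_1/\lambda_n)$ terms exceed one, and at most $2L$ values of $m$ lie outside the range of summation. For the second claim, take $\rho=3^ac_2/c_1$ and $m\ge2L$. ∎

### 5.3 Related Work

**Nonlinear Gaussian Approximation.** The comparison between $X$ and $Z$ is due to Mallat and Zeitouni (2011). Litvak and Tikhomirov (2018) prove $\mathcal E_m(X)\le C\,\mathcal E_m(Y)$, extending estimates for minima by Gordon et al. (2006). Gao et al. (2026) bound the retained energy within a factor $1+O(m^{-1/2})$, using a fixed-threshold relaxation and a correlation gap. The first case of our proof uses that relaxation too. These estimates depend on $Y$ only through its marginals, whereas our second case uses joint Gaussianity.

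**Dimension Counting.** Ordering points by a positive quadratic form, in order to force linear forms to be large, goes back to the plank theorems of Bang (1951) and Ball (1991). The bound in Section A.1 adapts the linear-algebraic and polynomial methods for bootstrap percolation (Morrison and Noel, 2018; Hambardzumyan et al., 2020). Here the allowed degree varies from line to line, and the cost of this variation is computed in an independent model.

## 6 CONCLUSION

For Gaussian data, PCA is exactly optimal for top-$m$ approximation whenever polylogarithmically many components compete for selection. Any counterexample to the Mallat–Zeitouni conjecture must therefore have $\min\{m,n-m\}=O(\log^3n)$, or a spectrum that halves within $O(\log^3n)$ positions of $m$.

Two limitations remain. First, the conjecture is not proved in those exceptional cases. Second, $C_0$ is very large and the condition depends on $n$, so the theorem gives nothing in small dimensions and does not pass directly to infinite-dimensional processes.

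---

# Supplementary Materials

## A PROOF OF THEOREM 4.2

Let $\mathcal X$ consist of the standard normal quantiles of orders $(r-\frac12)/K$, for $r=1,\dots,K$. We work on the grid $\mathcal X^n$ and let $K\to\infty$ with everything else fixed. Functions on the grid are identified with polynomials of degree less than $K$ in each variable.

An *$i$-line* is obtained by fixing all coordinates except $x_i$. A point on it is *inner* if $|(Bx)_i|\le\sqrt t$. Put $q_i=\mathbb P(|b_ig|\le\sqrt t)$. An interval of Gaussian measure $q$ contains at least $Kq-1$ points of $\mathcal X$. Hence an $i$-line has at least
$$K\big(q_i-\ell_i(z_i)\big)-1\tag{3}$$
inner points.

Choose $w_1,\dots,w_n\in\mathbb R^m$ such that any $m$ of them are linearly independent. Let $\mathcal K$ be the space of maps $F:\mathcal X^n\to\mathbb R^m$ with the following property: for each $i$, the restriction of $\langle w_i,F\rangle$ to each $i$-line has degree less than the number of inner points of that line. If there are no inner points, the restriction must vanish.

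### A.1 Upper Bound on the Dimension

Order the grid by increasing $x^\top Bx$, breaking ties arbitrarily. Along an $i$-line,
$$x^\top Bx=(Bx)_i^2/b_i+\text{constant},$$
so the inner points precede all other points of that line.

Suppose $F\in\mathcal K$ vanishes at every point preceding $x$, and $(Bx)_i^2>t$. On the $i$-line through $x$, the polynomial $\langle w_i,F\rangle$ vanishes at every inner point, so it vanishes identically. Thus $F(x)$ is orthogonal to $N_t(Bx)$ of the vectors $w_i$, and lies in a fixed subspace of dimension $(m-N_t(Bx))_+$. Filtering $\mathcal K$ by vanishing on initial segments gives
$$\dim\mathcal K\le\sum_{x\in\mathcal X^n}\big(m-N_t(Bx)\big)_+=K^n\big(\mathbb E(m-N_t(Y))_++o(1)\big).\tag{4}$$
The grid average converges because the summand is bounded and continuous off finitely many hyperplanes.

### A.2 Lower Bound on the Dimension

Let $Q_i=\lceil Kq_i\rceil$. Let $\mathcal K_0$ consist of the maps $F$ such that, for every $i$, the polynomial $\langle w_i,F\rangle$ has degree less than $Q_i$ in $x_i$.

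Write $F=\sum_ec_ex^e$, with $e\in\{0,\dots,K-1\}^n$ and $c_e\in\mathbb R^m$. Membership in $\mathcal K_0$ means that $c_e\perp w_i$ whenever $e_i\ge Q_i$. Therefore
$$\dim\mathcal K_0=\sum_e\big(m-\#\{i:e_i\ge Q_i\}\big)_+=K^n\big(\mathbb E(m-N_t(Z^\circ))_++o(1)\big),\tag{5}$$
and every $F\in\mathcal K_0$ satisfies
$$c_e=0\quad\text{unless}\quad\#\{k:e_k\ge Q_k\}<m.\tag{6}$$

For $F\in\mathcal K_0$, expand $\langle w_i,F\rangle=\sum_{r<Q_i}F_{i,r}\,x_i^r$, where $F_{i,r}$ does not depend on $x_i$. Then $F\in\mathcal K$ provided that each $F_{i,r}$ vanishes on all $i$-lines with at most $r$ inner points. We count the linear conditions that this imposes.

The value $r=Q_i-1$ contributes at most $K^{n-1}$ conditions. For $r<Q_i-1$, put $u_r=q_i-(r+1)/K>0$. By (3), a line with at most $r$ inner points has $\ell_i(z_i)\ge u_r$. It therefore lies in one of the sets $\{\varphi_a\ge u_r\}$ given by the cover for $i$.

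Fix $a$ and a value of $x_{J_a}$. By (6), the function $F_{i,r}$ of the remaining variables lies in the span of those monomials that have $e_k\ge Q_k$ for fewer than $m$ indices $k$. This span has dimension
$$K^{n-1-|J_a|}\big(p_{J_a\cup\{i\}}(t)+o(1)\big),$$
which bounds the number of conditions needed to make that function vanish.

For the given $x_{J_a}$, at most $K\varphi_a+1$ values of $r$ satisfy $0<u_r\le\varphi_a$. Summing over $r$, $x_{J_a}$, $a$ and $i$ yields
$$\dim\mathcal K\ge\dim\mathcal K_0-K^n\Big(\sum_i\mathrm{cost}_i+o(1)\Big).$$
Combine this with (4) and (5), let $K\to\infty$, and use $\min\{N,m\}=m-(m-N)_+$. ∎

## B PROOF OF THEOREM 5.1

The proof has three steps. We first bound the gap $G=T_m(X)-T_m(Z)$ from below. We then locate the selection threshold of $Z$, and finally bound $T_m(Y)-T_m(Z)$ by a fraction of $G$. Two elementary lemmas used throughout are proved in Section B.4.

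Write $V=V_m$. Since $V\le n/4$, taking $C_0$ large forces $n$ to be large.

### B.1 Spectral Slack

Let $\Lambda_1,\dots,\Lambda_n$ be independent of each other and of the $g_i$, where $\Lambda_i$ equals $\lambda_j$ with probability $U_{ij}^2$. Then
$$\mathbb E\Lambda_i=d_i,\qquad\mathbb E\sqrt{\Lambda_i}=b_i,\qquad\operatorname{Var}\sqrt{\Lambda_i}=v_i .$$
The function $\psi(a,t)=\mathbb E(ag^2-t)_+=\int_t^\infty S(u/a)\,du$ is convex in $a$. Define
$$s_i(t)=\mathbb E\psi(\Lambda_i,t)-\psi(d_i,t)\ge0,$$
$$r_i(t)=S\Big(\frac t{d_i+v_i/2}\Big)-S\Big(\frac t{d_i}\Big),\qquad\omega_i(t)=\frac{v_i}{d_i}\,\mathbb P(b_i^2g^2\le t).$$

Put $W_i=\sqrt{\Lambda_i}\,g_i$. Let $\tau_i$ be the $m$-th largest of $(Z_k^2)_{k\ne i}$, so that $\mathbb P(\tau_i\le t)=P_i(t)$. Let $\tilde\tau_i$ be the $m$-th largest of $W_1^2,\dots,W_{i-1}^2,Z_{i+1}^2,\dots,Z_n^2$.

**Lemma B.1.** *We have $G\ge\sum_i\mathbb E s_i(\tilde\tau_i)$, and $G\ge\mathbb E s_i(\tau_i)$ for each $i$.*

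*Proof.* For a sum $N$ of independent indicators, $\mathbb E\min\{N,m\}$ is symmetric and multi-affine in the success probabilities, with nonpositive mixed second derivatives. It is therefore Schur-convex (Hoeffding, 1956; Gleser, 1975). Since $(U_{ij}^2)$ is doubly stochastic, (1) gives $T_m(W)\le T_m(X)$.

Adding a number $y$ to a list whose $m$-th largest entry is $\tau$ increases its top-$m$ sum by $(y-\tau)_+$. Replacing $Z_i$ by $W_i$ for $i=1,\dots,n$ in turn therefore increases $T_m$ by $\mathbb Es_i(\tilde\tau_i)$ at step $i$. For the second claim, replace coordinate $i$ first. ∎

### B.2 Location of the Threshold

Set
$$\alpha=12\log n,\qquad\alpha'=100\alpha,\qquad\delta=c_*/\alpha',\qquad\theta_\pm=\theta e^{\pm2\delta}.$$
The small absolute constant $c_*$ is fixed in Section B.3.2, and $C_0$ is chosen after it. The constants $c,C$ depend on neither. Since $\delta^2V\ge c\,c_*^2C_0\log n$, we can make $\delta^2V$ exceed any fixed multiple of $\log n$.

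**Lemma B.2.** *Either $T_m(Y)<T_m(X)$, or there is $\gamma\ge2$, with $\eta:=e^{-\gamma\delta}\le n^{-2500}$, such that*
$$P_J(t)\le(t/u)^\gamma P_J(u)\qquad\text{for }|J|\le2,\ \ t\le u\le\theta e^{-\delta},\tag{7}$$
$$1-P(t)\le\eta\,(\theta_+/t)^\gamma\qquad\text{for }t\ge\theta_+,\tag{8}$$
$$\sum_i\min_{u\in[\theta_-,\theta_+]}s_i(u)\le2G.\tag{9}$$

*Proof.* Let $D(y)=|\mathbb EN_{\theta e^y}(X)-m|$. All exceedance probabilities move in the same direction with $y$, so $\operatorname{Var}N_{\theta e^y}(X)\ge V-D(y)$. By Lemma B.3(a), $D$ grows with $|y|$ at rate at least $c(V-D)$. Hence
$$D(y)\ge cV\min\{|y|,1\}.\tag{10}$$

By (1),
$$\Delta:=m\theta+\sum_j\psi(\lambda_j,\theta)-T_m(X)=\int_0^\theta\mathbb E(m-N_t(X))_+\,dt+\int_\theta^\infty\mathbb E(N_t(X)-m)_+\,dt.$$
By monotonicity in $t$, both integrands are at most $\sqrt V$. At $t=\theta e^y$, Lemma B.3(a) and (10) show that the relevant positive part is at least $j\ge1$ with probability at most
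$$\exp\big(-cj|y|-cV|y|\min\{|y|,1\}\big).$$
Summing over $j$ and integrating gives
$$\Delta\le\theta\int_{\mathbb R}e^y\min\Big\{\sqrt V,\ \frac C{|y|}e^{-cV|y|\min\{|y|,1\}}\Big\}\,dy\le C\theta .$$

Put $s=\sum_is_i$. Bounding the integrand of (1) by $m$ below $\theta$ and by $\mathbb EN_t(Y)$ above $\theta$ gives
$$T_m(Y)\le m\theta+\sum_i\psi(d_i,\theta)=T_m(X)+\Delta-s(\theta).$$
If $s(\theta)>\Delta$, the first alternative holds. We therefore assume $s(\theta)\le C\theta$.

Lemma B.4(d) gives $\sum_it|s_i'(t)|\le s(t)/\delta+t$, because $nS_3(1/\delta)\le1$. Grönwall's inequality in $\log t$ then gives $s\le C\theta$ on $[\theta_-,\theta_+]$. Consequently, on this interval,
$$\sum_i\big|\mathbb P(Z_i^2>t)-\mathbb P(W_i^2>t)\big|=\sum_i|s_i'(t)|\le C/\delta.\tag{11}$$
Since $\mathbb EN_t(W)=\mathbb EN_t(X)$ and $\delta^2V$ is large, (10) and (11) imply, with $A=c\delta V$,
$$\mathbb EN_{\theta e^{-\delta}}(Z)\ge m+2A,\qquad\mathbb EN_{\theta e^{\delta}}(Z)\le m-2A.$$
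Lemma B.3(a) now gives (7) and (8) with $\gamma=cA$, as well as
$$\mathbb P(N_{\theta_-}(Z)\le m+A)\le\eta,\qquad\mathbb P(N_{\theta_+}(Z)\ge m-A)\le\eta .$$
For large $C_0$ we have $\gamma\delta\ge2500\log n$.

Consider the list that defines $\tilde\tau_i$. By (11), its exceedance count at either endpoint $\theta_\pm$ can be coupled with that of $Z$ so that the expected absolute difference is at most $1+C/\delta\le A/10$. By Markov's inequality, $\tilde\tau_i\in[\theta_-,\theta_+]$ with probability at least $1/2$. Lemma B.1 gives (9). ∎

From now on, assume the second alternative. By (8), $P(\theta_+)\ge1/2$. By (7) and monotonicity,
$$P_J(t)\le\eta P_J(u)\qquad\text{for }|J|\le2,\ \ t\le\theta_-,\ \ u\ge te^\delta.\tag{12}$$

We record two consequences of $G\ge\mathbb Es_i(\tau_i)$. For $u\le\theta_+$, (12) gives $\mathbb P(u/2<\tau_i\le u)\ge P_i(u)/2$. Since $s_i(t)/t^{3/2}$ is nonincreasing and $P\le P_i$,
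$$s_i(u)P(u)\le CG\qquad\text{for }u\le\theta_+.\tag{13}$$
Next, Lemma B.4(b) gives $G\ge\int_{9d_i}^\infty r_i(t)\big(P_i(t)-P_i(9d_i)\big)\,dt$. With (12), this yields
$$\int_{18d_i}^\infty r_i(t)P_i(t)\,dt\le2G\qquad\text{if }d_i\le\theta_+/\alpha'.\tag{14}$$

### B.3 Bounding the Gain from Dependence

Let $\operatorname{err}(t)=\mathbb E\min\{N_t(Y),m\}-\mathbb E\min\{N_t(Z),m\}$. Theorem 4.2 and Lemma B.3(c) give
$$\operatorname{err}(t)\le\sum_i\big(\mathrm{cost}_i-h_iP_i\big).\tag{15}$$

Put $\varepsilon=n^{-3}$ and $R=R(t)=\{k:d_k\le t/\alpha\}$. Each $k\in R$ has $S(t/d_k)\le n^{-6}$.

For $i\in R$, split $z_i=z_i'+z_i''$, where $z_i'$ collects the terms with $k\in R$. Either $|z_i'|\ge(1-\varepsilon)|z_i|$ or $|z_i''|\ge\varepsilon|z_i|$. Therefore
$$\ell_i(z_i)\le\max\Big\{\ell_i\Big(\frac{z_i'}{1-\varepsilon}\Big),\ \min\big\{\ell_i(z_i),\ell_i(z_i''/\varepsilon)\big\}\Big\}.\tag{16}$$
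By (2) and Lemma B.4(b), the first function costs at most $p_R\hat h_i$, where
$$\hat h_i=h_i+6\varepsilon r_i\le3r_i.$$
With probability at least $1-n^{-5}$, no $k\in R$ has $Z_k^2>t$. Thus $P_R\le(1+2n^{-5})P\le(1+2n^{-5})P_i$, and
$$P_R\hat h_i-h_iP_i\le Cn^{-3}r_iP_i.\tag{17}$$

#### B.3.1 Above the Window

For $t\ge\theta_+$, use trivial covers. Then $\operatorname{err}(t)\le\sum_ih_i(t)(1-P(t))$.

If $d_i\le\theta_+/\alpha'$, then $h_i\le2r_i$ and $P_i\ge1/2$. By (8) and (14), coordinate $i$ contributes at most $C\eta G$ to the integral.

Otherwise, Lemma B.4(a) gives $h_i(t)\le\omega_i(\theta_+)\sqrt{t/\theta_+}$. By (8), Lemma B.4(c) and (13), the contribution is at most $C\eta\,\theta_+\omega_i(\theta_+)\le C\eta e^{\alpha'}G$. Hence
$$\int_{\theta_+}^\infty\operatorname{err}(t)\,dt\le Cn^{-2}G.\tag{18}$$

#### B.3.2 Inside the Window

Let $t\in[\theta_-,\theta_+]$.

**Coordinates with $d_i>\theta_+/\alpha'$.** Use the trivial cover. We claim that, for every $u\in[\theta_-,\theta_+]$,
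$$h_i(t)\le C\alpha's_i(u)/\theta .$$
If $d_i\ge\theta_+$, then Lemma B.4(a,c) gives $h_i(t)\le2\omega_i(u)\le Cs_i(u)/\theta$. If $d_i<\theta_+$, then $|t-u|/d_i\le4\delta\alpha'\le1$, and the same lemma gives
$$h_i(t)\le C(v_i/d_i)f(u/d_i)\le Cs_i(u)/d_i.$$
This proves the claim.

The window has length at most $5\delta\theta$. By (9), these coordinates together contribute at most $C\delta\alpha'G=Cc_*G$ to the integral. We fix $c_*$ so that this is at most $G/2$.

**Coordinates with $d_i\le\theta_+/\alpha'$.** Here $t/d_i\ge\alpha'/2$, so $i\in R$. Use the cover (16).

Direct differentiation gives $\ell_i'(0)=0$. For $|z|\le\sqrt t/2$, it also gives
$$|\ell_i''(z)|\le\frac C{b_i^2}\sup_{y\ge\sqrt t/(2b_i)}ye^{-y^2/2}\le\frac Ct\,e^{-t/(16d_i)}.$$
Thus, when $\min\{|z_i|,|z_i''|/\varepsilon\}\le\sqrt t/2$, the second function in (16) is at most $Ce^{-t/(16d_i)}(z_i'')^2/(\varepsilon^2t)$.

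On the complementary event it is at most one. By Cauchy–Schwarz and the fourth moment of $z_i''$, that event has probability at most $Ce^{-t/(16d_i)}\mathbb E(z_i'')^2/(\varepsilon^2t)$.

Lemma B.3(b) gives $p_R\le P_R+\sum_{k\notin R}h_k$, and $r_i\le e^{-t/(3d_i)}$. Together with (17), these bounds give
$$\mathrm{cost}_i-h_iP_i\le Cn^{-3}r_iP_i+Ce^{-\alpha'/32}\sum_{k\notin R}\Big(h_k+\frac{n^6B_{ik}^2}{t}\Big).$$
For $k\notin R$ we have $\theta_+\le2\alpha d_k$. Lemma B.4(a,c,e) and (13) show that both $\theta_+h_k(t)$ and $B_{ik}^2$ are at most $Ce^{2\alpha}G$.

Now sum over $i$ and $k$, integrate, and apply (14). Since $n^8e^{2\alpha-\alpha'/32}=n^{-5.5}$, the two groups of coordinates together give
$$\int_{\theta_-}^{\theta_+}\operatorname{err}(t)\,dt\le\big(\tfrac12+Cn^{-2}\big)G.\tag{19}$$

#### B.3.3 Below the Window

Let $t\le\theta_-$. For $i\ne k$, put $c_{ik}(t)=\mathbb E\,\ell_i(n^4B_{ik}x_k)$. Call the ordered pair $(i,k)$ *active* if $\max\{d_i,d_k\}>t/\alpha'$. We claim that
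$$\operatorname{err}(t)\le Cn^{-3}\sum_{i:\,d_i\le t/\alpha'}r_iP_i+Cn\sum_{(i,k)\text{ active}}c_{ik}P_{ik}.\tag{20}$$

Let $\Gamma=\sum_{i\notin R}h_iP_i/P$. Since $\ell_i(z_i)\le\max_{k\ne i}\ell_i(n^4B_{ik}x_k)$, we have $h_i\le\sum_{k\ne i}c_{ik}$. Hence
$$\Gamma P\le\sum_{(i,k)\text{ active}}c_{ik}P_{ik}.\tag{21}$$
If $\Gamma\ge1$, then $\operatorname{err}(t)\le\mathbb E(m-N_t(Z))_+\le nP\le n\Gamma P$, and (20) follows.

Suppose $\Gamma<1$. Each $k\in R$ has $h_kP_k/P\le2n^{-6}$. Lemma B.3(b) therefore gives
$$p_{\{i,k\}}\le e^2P_{ik},\qquad p_R\le(1+2\Gamma)P_R.$$
Choose the covers as follows.

- If $d_i>t/\alpha'$, use the functions $\ell_i(n^4B_{ik}x_k)$ for $k\ne i$.
- If $d_i\le t/\alpha'$, use the first function in (16), together with $\ell_i(n^4B_{ik}x_k)$ for $k\notin R$.

Every one-variable function used belongs to an active pair and costs at most $e^2c_{ik}P_{ik}$. In the second case, (17) gives
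$$p_R\hat h_i-h_iP_i\le Cn^{-3}r_iP_i+C\Gamma P.$$
Now (15) and (21) prove (20).

By (14), the first sum in (20) integrates to at most $Cn^{-2}G$. For the second sum, fix $(i,k)$ and set
$$t_1=\min\{\theta_-,\ \alpha'\max(d_i,d_k)\},\qquad u=\min\{\theta_+,\ 2\alpha'\max(d_i,d_k)\}.$$
The pair contributes only for $t\le t_1$.

We have $P_{ik}(u)\le4P(u)$. Indeed, either $u=\theta_+$ and $P(u)\ge1/2$, or each of $Z_i^2$ and $Z_k^2$ is at most $u$ with probability at least $1/2$. By (7) and (12),
$$P_{ik}(t)\le4\eta\,(t/t_1)\,P(u)\qquad\text{for }t\le t_1.$$

If $d_i\le\theta_+$, then $d_i\le u$. Lemma B.4(a) gives $c_{ik}\le Cn^8B_{ik}^2/t$. By Lemma B.4(e) and (13),
$$\int_0^{t_1}c_{ik}P_{ik}\,dt\le Cn^8\eta\,B_{ik}^2P(u)\le Cn^8\eta\,e^{2\alpha'}G.$$
If $d_i>\theta_+$, then Lemma B.4(a) gives $c_{ik}\le n^8\omega_i(\theta_+)$. By Lemma B.4(c) and (13), the integral is at most $Cn^8\eta G$.

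There are fewer than $n^2$ pairs, and $n^{11}\eta e^{2\alpha'}\le n^{-89}$. Therefore
$$\int_0^{\theta_-}\operatorname{err}(t)\,dt\le Cn^{-2}G.\tag{22}$$

#### B.3.4 Completion of the Proof

For large $n$, adding (18), (19) and (22) gives $T_m(Y)-T_m(Z)\le3G/4$. Thus
$$T_m(Y)\le T_m(X)-G/4.$$
If $\Sigma$ is not diagonal, then some $v_i$ is positive. Lemmas B.1 and B.4(c) then give $G>0$, so the inequality is strict. ∎

### B.4 Extra Proofs

#### B.4.1 Sums of Independent Indicators

**Lemma B.3.**

*(a) Let $N_t=\sum_k\mathbf 1\{a_kg_k^2>t\}$, with all $a_k>0$, have mean $\mu(t)$. Then $-t\mu'(t)\ge c\operatorname{Var}N_t$. Whenever the probabilities are positive,*
$$t\,\partial_t\log\mathbb P(N_t\le j)\ge c(\mu-j),\qquad t\,\partial_t\log\mathbb P(N_t\ge j)\le-c(j-\mu).$$

*(b) For every $J$,*
$$p_J\le P_J+\sum_{k\notin J}h_k,\qquad p_J\le P_J\exp\Big(\sum_{k\notin J}h_kP_k/P\Big).$$

*(c) We have $\mathbb E\min\{N_t(Z),m\}-\mathbb E\min\{N_t(Z^\circ),m\}\ge\sum_ih_iP_i$.*

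*Proof.* (a) Let $\xi_k$ be the $k$-th indicator. Its log-odds decrease in $\log t$ at the rate
$$\nu_k=\frac{f(y)}{S(y)(1-S(y))},\qquad y=t/a_k.$$
This ratio is continuous and positive, with limits $1/2$ at zero and $\infty$ at infinity. Hence $\nu_k\ge c$, which gives the first claim. Moreover,
$$t\,\partial_t\log\mathbb P(N_t\le j)=\sum_k\nu_k\big(\mathbb E\xi_k-\mathbb E[\xi_k\mid N_t\le j]\big).$$
Each difference is nonnegative, because the event is decreasing in $\xi_k$. The differences sum to at least $\mu-j$. The upper tail is symmetric.

(b) The first bound follows by coupling the indicators.

For the second, regard $\mathbb P(N<m)$ as a multi-affine function $H(q)$ of the non-exceedance probabilities. For $k\ne l$, let $M$ be the distribution function of the sum of the other indicators. Then
$$H\,\partial_k\partial_lH-\partial_kH\,\partial_lH=M(m-1)M(m-3)-M(m-2)^2\le0,$$
because a sum of independent indicators has a log-concave distribution function. Also $\partial_k^2\log H\le0$. Thus each $\partial_k\log H$ is nonincreasing in every variable.

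At the probabilities of $Z$, we have $\partial_k\log H\le P_k/P$. Deleting $J$ amounts to raising $q_k$ to one for $k\in J$. Passing from $Z$ to $Z^\circ$ then raises each remaining $q_k$ by $h_k$. Integrating along the latter segment proves the bound.

(c) Raise the exceedance probabilities from those of $Z^\circ$ to those of $Z$, one at a time. Step $i$ adds $h_i$ times the probability that the other coordinates have fewer than $m$ exceedances. That probability is at least $P_i$. ∎

#### B.4.2 Estimates for the Slack

**Lemma B.4.** *The following statements hold. The index $i$ is omitted in (a)–(d).*

*(a) For $w\ge0$ and $a\ge1$,*
$$S\Big(\frac t{b^2+w}\Big)-S\Big(\frac t{b^2}\Big)\le\frac{Cw}t,\qquad S\Big(\frac t{b^2+av}\Big)-S\Big(\frac t{b^2}\Big)\le a\,\omega(t).$$
*In particular, $h\le\omega$. If $t\ge d/2$, then $h(t)\le C(v/d)f(t/d)$. Moreover, $\omega(t)$ is nondecreasing and $\omega(t)/\sqrt t$ is nonincreasing.*

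*(b) If $t\ge9d$ and $0\le a\le1/2$, then*
$$s(t)\ge\int_t^\infty r(u)\,du,\qquad h(t)\le2r(t),\qquad S\Big(\frac t{d+av}\Big)-S\Big(\frac td\Big)\le2a\,r(t).$$

*(c) If $t\ge d/8$, then $s(t)\ge cvf(t/d)$. If $a\ge1$ and $t\le ad$, then $t\omega(t)\le Ce^as(t)$.*

*(d) The function $s(t)/t^{3/2}$ is nonincreasing. For $0<\delta\le1/3$,*
$$t|s'(t)|\le s(t)/\delta+tS_3(1/\delta).$$

*(e) If $i\ne k$, $a\ge1$ and $\min\{d_i,d_k\}\le t\le a\max\{d_i,d_k\}$, then*
$$B_{ik}^2\le Ce^a\big(s_i(t)+s_k(t)\big).$$

*Proof.* Primes on $\psi$ denote derivatives in its first argument, and the second argument $t$ is suppressed. Direct calculation gives
$$\partial_\mu S(t/\mu)=\frac{f(t/\mu)}\mu,\qquad\psi'(\mu)=S_3(t/\mu),\qquad\psi''(\mu)=\frac{t^{3/2}e^{-t/2\mu}}{\sqrt{2\pi}\,\mu^{5/2}}.$$
Both $yf(y)$ and $yS_3(y)$ decrease for $y\ge3$. For the latter, use $S(y)\le2f(y)/y$. We also have
$$s(t)=\mathbb E\beta(\Lambda),\qquad\beta(\lambda)=\int_d^\lambda(\lambda-\mu)\psi''(\mu)\,d\mu\ge0 .$$

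(a) The first bound holds because $yf(y)$ is bounded. For $t\ge d/2$, the bound on $h$ follows from
$$h(t)\le(v/t)\sup_{y\ge t/d}yf(y).$$
The function $y\mapsto\mathbb P(|g|\le y)$ is increasing, concave and zero at the origin. This gives the two monotonicity claims. It also bounds the second difference by
$$\mathbb P(b^2g^2\le t)\Big(1-\frac b{\sqrt{b^2+av}}\Big)\le\mathbb P(b^2g^2\le t)\,\frac{av}{b^2+av}\le a\,\omega(t).$$

(b) The last two claims follow from the convexity of $\mu\mapsto S(t/\mu)$ on $(0,t/3]$.

For the first, let $d\le\bar d\le3d/2$ and $y=\lambda/\bar d$. Since $t/(2\bar d)\ge3$, the monotonicity noted above gives
$$\psi'(\lambda)\le y\,\psi'(\bar d)\quad(y\le1),\qquad\psi'(\lambda)\ge\min\{y,2\}\,\psi'(\bar d)\quad(y\ge1).$$
Integrating from $\bar d$ to $\lambda$ yields
$$\psi(\lambda)\ge\psi(\bar d)+\psi'(\bar d)\Big(\lambda-\bar d+\tfrac12\big(\sqrt\lambda-\sqrt{\bar d}\big)^2\Big).$$
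Since $\mathbb E(\sqrt\Lambda-\sqrt{\bar d})^2\ge v$,
$$\mathbb E\psi(\Lambda)\ge\psi(\bar d)+\psi'(\bar d)\,(d-\bar d+v/2).\tag{23}$$
Take $\bar d=d+v/2$.

(c) For $t\ge9d$, taking $\bar d=d$ in (23) gives $s(t)\ge vf(t/d)$.

For $t\le9d$, we have $\psi''\ge ct^{3/2}d^{-5/2}$ on $[d/2,2d]$. Hence $\beta(\lambda)\ge c(t/d)^{3/2}(\sqrt\lambda-\sqrt d)^2$, and
$$s(t)\ge cv(t/d)^{3/2}.\tag{24}$$
These two bounds prove the first claim. They also prove the second claim when $d\le t\le ad$, because $t\omega(t)\le vt/d$.

Now let $t\le d$. We have $\omega(t)\le(v/d)\min\{1,\sqrt t/b\}$, so (24) suffices if $b^2\ge d/32$.

Otherwise, put $\mu_0=\max\{8b^2,t/4\}\le d/4$. By Markov's inequality, $\Lambda\le4b^2$ with probability at least $1/2$. On that event,
$$\beta(\Lambda)\ge\int_{\mu_0}^{2\mu_0}\frac\mu2\,\psi''(\mu)\,d\mu\ge\frac{ct^{3/2}}{\sqrt{\mu_0}}\ge ct\min\{1,\sqrt t/b\}.$$

(d) Taylor's formula gives
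$$s(t)=\int_0^\infty k(\mu)\psi''(\mu)\,d\mu,\qquad k(\mu)=\mathbb E(\mu-\Lambda)_+-(\mu-d)_+\in[0,\mu].$$
The formula for $\psi''$ gives the first claim.

For the second, $t\,\partial_t\psi''=(\frac32-\frac t{2\mu})\psi''$. For $\mu\ge\delta t$, the factor has absolute value at most $1/\delta$. For $\mu<\delta t$, it has absolute value at most $t/(2\mu)$, so this range contributes at most
$$\frac t2\int_0^{\delta t}\psi''(\mu)\,d\mu=\frac t2S_3(1/\delta).$$

(e) By symmetry, assume $d_i\le d_k$. If $d_k\le8t$, then (c) gives $B_{ik}^2\le v_k\le Ce^as_k(t)$.

Otherwise, split $B_{ik}=\sum_jU_{ij}U_{kj}\sqrt{\lambda_j}$ according to whether $\lambda_j\le4t$. Cauchy–Schwarz gives
$$B_{ik}^2\le8t\,\mathbb P(\Lambda_k\le4t)+2\,\mathbb E\big[\Lambda_i\mathbf 1\{\Lambda_i>4t\}\big].$$
For $\lambda\le4t$, restricting the integral that defines $\beta_k$ to $[6t,8t]$ gives $\beta_k(\lambda)\ge ct$. For $\lambda>4t$, since $d_i\le t$, restricting the integral that defines $\beta_i$ to $[t,2t]$ gives $\beta_i(\lambda)\ge c\lambda$. The two terms above are therefore at most $Cs_k(t)$ and $Cs_i(t)$. ∎
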